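# Testing quantum mutual information and independence with local measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties share copies of an unknown state and wish to test whether it is correlated, using local operations and classical communication (LOCC). For $d\times d$-dimensional states, we show that $\widetilde O(d/\epsilon^2+d^{5/2}/\epsilon^{3/2})$ copies suffice to distinguish mutual information $0$ from at least $\epsilon\le 1/4$. Every LOCC protocol needs $\Omega(d/\epsilon^2)$ copies, so the complexity is $\widetilde\Theta(d/\epsilon^2)$ when $\epsilon\le d^{-3}$. With adaptive product measurements on single copies, the complexity is instead $\widetilde\Theta(d^3/\epsilon^2)$ for all $\epsilon$ below a constant. This confirms the testing part of a conjecture of Flammia and O'Donnell.

For independence testing in trace distance, with local dimensions $d_A\le d_B$, we show that the LOCC complexity is $\Theta(d_A^{3/2}d_B/\epsilon^2)$ when $\epsilon\le(d_Ad_B)^{-C}$, where $C$ is a large universal constant. Both LOCC lower bounds allow unlimited interaction and unlimited quantum memory on each side.

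> *The best possible knowledge of a whole does not necessarily include the best possible knowledge of all its parts.*
> — Schrödinger [Sch35]

## 1 Introduction

Independence testing asks whether a bipartite state $\rho$ equals the product $\rho_A\otimes\rho_B$ of its marginals. A tester receives $\rho^{\otimes n}$. With probability at least $2/3$, it must accept if $\rho$ is a product state and reject if $\rho$ is sufficiently correlated. We consider two meanings of "sufficiently correlated":

- *mutual information testing*, where $I(A:B)_\rho\ge\epsilon$;
- *testing in trace distance*, where $\frac12\|\rho-\rho_A\otimes\rho_B\|_1\ge\epsilon$.

Flammia and O'Donnell [FO24] used $\chi^2$-tomography to test mutual information with a number of copies nearly linear in $1/\epsilon$. Their tester measures $A$ and $B$ jointly. Often, though, the two systems are in different laboratories, and this is the reason one cares about their correlations. This paper asks what the tests cost when the systems stay apart.

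### 1.1 Different measurement models, and prior work

A measurement can be restricted across copies, across parties, or both.

- A **single-copy** tester measures one copy of $AB$ at a time, adaptively.
- An **LOCC** tester lets Alice act arbitrarily on $A^{\otimes n}$ and Bob on $B^{\otimes n}$, with any amount of classical communication. The resulting test $\{M,I-M\}$ is **separable**: both operators are sums of products of positive semidefinite (PSD) operators across $A^{\otimes n}:B^{\otimes n}$.
- A **product-measurement** tester is a single-copy tester whose POVM elements all have the form $E_A\otimes E_B$.

Suppose both local dimensions are $d$. With unrestricted measurements, Yu [Yu21] showed that the trace-distance problem has complexity $\Theta(d^2/\epsilon^2)$, building on [BOW19]. For mutual information, [FO24] achieved $\widetilde O(d^{5/2}/\epsilon)$, and Svetlichnyy [Sve26] recently obtained the optimal $\widetilde\Theta(d^2/\epsilon)$.

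With single-copy measurements, the trace-distance problem costs $\Theta(d^3/\epsilon^2)$; see [BCL20, CHLL22, SST26]. Seyfried, Sen and Tomamichel [SST26] test mutual information with $\widetilde O(d^3/\epsilon)$ single-copy measurements of $\rho$ and $\rho_A\otimes\rho_B$. Flammia and O'Donnell conjectured that product measurements need strictly more copies than single-copy measurements [FO24, Sec. 5].

Less is known when both parties have quantum memory. The single-copy lower bounds process the copies in sequence, which an LOCC protocol need not do. The usual alternative is partial transposition [DLT02, CWY23, AB26]. Other distributed models give whole copies to different parties [ALL22, DSW26], so the input has no correlations between the parties.

### 1.2 Our results

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d/\epsilon$. We first settle the product-measurement model.

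**Theorem 1.1.** *Let $d\ge2$, and let $\epsilon$ be at most a small universal constant. Mutual information testing with product measurements requires $\Omega(d^3/\epsilon^2)$ copies, and $O(d^3\log^2(d/\epsilon)/\epsilon^2)$ copies suffice.*

Local quantum memory does not restore the $1/\epsilon$ rate. It does, however, save a factor of $d^2$ at high precision.

**Theorem 1.2.** *Let $d\ge2$ and $\epsilon\le1/4$. Mutual information testing can be done by one-way LOCC with*
$$\widetilde O\big(d/\epsilon^2+d^{5/2}/\epsilon^{3/2}\big)$$
*copies. Every separable test needs $\Omega(d/\epsilon^2)$ copies. In particular, the LOCC complexity is $\widetilde\Theta(d/\epsilon^2)$ for $\epsilon\le d^{-3}$.*

Our main technical result is the lower bound in the next theorem.

**Theorem 1.3.** *Let $2\le d_A\le d_B$. Independence can be tested in trace distance by one-way LOCC with $O(d_A^{3/2}d_B/\epsilon^2)$ copies. There is a universal constant $C$ such that, for $\epsilon\le(d_Ad_B)^{-C}$, every separable test needs $\Omega(d_A^{3/2}d_B/\epsilon^2)$ copies.*

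For equal dimensions the picture is as follows. The last two rows are from this paper, except that the product-measurement lower bound in trace distance is inherited from the second row.

| Measurements | Trace distance | Mutual information |
|---|---|---|
| Unrestricted | $\Theta(d^2/\epsilon^2)$ | $\widetilde\Theta(d^2/\epsilon)$ |
| Single-copy | $\Theta(d^3/\epsilon^2)$ | $\widetilde\Theta(d^3/\epsilon)$ |
| LOCC | $\Theta(d^{5/2}/\epsilon^2)$ for $\epsilon\le d^{-2C}$ | $\widetilde\Theta(d/\epsilon^2)$ for $\epsilon\le d^{-3}$ |
| Product | $\Theta(d^3/\epsilon^2)$ | $\widetilde\Theta(d^3/\epsilon^2)$ |

**Remark 1.4.** In the tester of Theorem 1.3, Alice measures her copies one at a time and sends a single message. So at high precision, neither interaction nor a second quantum memory gains more than a constant factor. The lower bound holds even if both marginals are promised to be maximally mixed. It therefore also applies to certifying the maximally mixed state by LOCC. Our constant $C$ is very large, and we do not prove this lower bound for constant $\epsilon$.

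**Remark 1.5.** The hard ensemble for Theorem 1.3 consists of separable states, and it is essentially unchanged by partial transposition, so transposing it gains nothing. We show instead that the relevant observable keeps nearly all of its variance in product states. This strategy is modeled on Chakrabarti and Regev's lower bound for Gap-Hamming distance [CR12], which shows that inner products cannot concentrate on large rectangles. Our key step is an approximate Wick formula, valid for an arbitrary many-body state after a random set of its sites has been measured. Such "pinning" is a known way to reduce two-point correlations [Mon08, RT12, BH13]. We use it to control four-point correlations.

## 2 Basic results on divergences and test statistics

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The swap operator is $\mathsf S$, and $\Gamma$ denotes transposition of Bob's system. In Sections 2 and 3 we put
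$$\sigma=\rho_A\otimes\rho_B,\qquad \Delta=\rho-\sigma .$$
The parties can prepare $\sigma$ from two copies of $\rho$ by discarding subsystems.

### 2.1 Divergences and marginals

Let $\mathrm F$ be the square-root fidelity, and let $\mathrm D_{\rm B}=\sqrt{2(1-\mathrm F)}$ be the Bures metric. For $\xi=\mathrm{diag}(s_i)>0$, define
$$\chi^2_\xi(\Delta)=\sum_{i,j}\frac{2|\Delta_{ij}|^2}{s_i+s_j}=\max_{H=H^\dagger}\{2\operatorname{tr}(\Delta H)-\operatorname{tr}(\xi H^2)\}.$$
The second formula shows that $\chi^2_\xi$ is nonincreasing in $\xi$.

**Fact 2.1** ([FO24, Sec. 2.2 and Thm. 4.1]). *All states satisfy $\mathrm D_{\rm B}^2(\xi',\xi)\le\|\xi'-\xi\|_1$ and $\mathrm D_{\rm B}^2(\xi',\xi)\le\chi^2_\xi(\xi'-\xi)$. If a $d\times d$-dimensional state has $I(A:B)_\rho\ge\epsilon$, then $\mathrm D_{\rm B}^2(\rho,\sigma)\ge\epsilon'$, where $\epsilon'=\Omega(\epsilon/\log(d/\epsilon))$.*

**Fact 2.2** ([PSTW26, Thm. 4.8]). *From $n$ copies of a $d$-dimensional state $\xi$, one can compute a Hermitian $\tau$ such that, with probability $.99$, every unit vector $w$ satisfies*
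$$|\langle w|\tau-\xi|w\rangle|\le O\Big(\sqrt{(d/n)(\langle w|\xi|w\rangle+d/n)}\Big).$$
*Thus if $\xi\ge(\gamma/d)I$, then $O(d^2/\gamma)$ copies give $\tau/2\le\xi\le2\tau$.*

### 2.2 Tools for upper bounds

**Lemma 2.3.** *Let $\Lambda$ be a linear map from $k\times k$ matrices to a Hilbert space, and let $u\in\mathbb C^k$ be a Haar-random unit vector. Then $\mathbb E\|\Lambda(uu^\dagger)\|^4\le81(\mathbb E\|\Lambda(uu^\dagger)\|^2)^2$. For a Haar-random basis $(u_x)$, the sum $\sum_x\|\Lambda(u_xu_x^\dagger)\|^2$ is at least half its mean with probability at least $1/324$.*

*Proof.* For a Gaussian vector $g$ in place of $u$, the inequality is degree-2 hypercontractivity. To pass to $u$, write $g=|g|u$ and use $\mathbb E|g|^8\ge(\mathbb E|g|^4)^2$. The second claim follows from the Cauchy–Schwarz and Paley–Zygmund inequalities. ∎

The next lemma is the standard variance bound for quantum U-statistics [GB10, BOW19].

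**Lemma 2.4.** *Let $\omega,\omega'$ be states, and let $h$ be a Hermitian operator on two registers that commutes with $\mathsf S$. Put $Y=\operatorname{tr}_2[h(I\otimes(\omega-\omega'))]$. For $n\ge2$, there is an observable $U$ on $n$ copies of each state with*
$$\mathbb E\,U=\operatorname{tr}[h(\omega-\omega')^{\otimes2}],\qquad
\operatorname{Var}U\le O(1)\max_{\xi,\xi'\in\{\omega,\omega'\}}\Big(\frac{\operatorname{tr}[h^2(\xi\otimes\xi')]}{n^2}+\frac{\operatorname{tr}(\xi Y^2)}n\Big).$$

*Proof.* Label the copies of $\omega$ by $i$ and those of $\omega'$ by $i'$. Let $U$ be the average over $i<j$ of $h_{ij}+h_{i'j'}-h_{ij'}-h_{i'j}$. Terms with disjoint indices are uncorrelated. Terms sharing only the index $i$ have covariance $\operatorname{Var}(Y_i-Y_{i'})$. Identical terms give the $1/n^2$ contribution. ∎

### 2.3 A tool for lower bounds

**Lemma 2.5.** *There is a universal $c>0$ with the following property. Let $\mathcal V$ be a space of Hermitian $k\times k$ matrices, of dimension $N\ge k^2/2$, with Euclidean norm $|H|^2=\operatorname{tr}(H^2)/k$. Let $p$ be a polynomial on $\mathcal V$ with values in $[0,1]$ on $\mathcal B=\{H:\|H\|\le R\}$. Suppose that $p(0)\ge2/3$, and that $p(H)\le1/3$ whenever $H\in\mathcal B$ and $|H|=cR$. Then the Laplacian of $p$ satisfies $\sup_{\mathcal B}|\nabla^2p|=\Omega(N/R^2)$.*

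*Proof.* A standard Gaussian in $\mathcal V$ is a conditional expectation of a GUE matrix. Its expected operator norm is therefore $O(k)$, while its expected Euclidean norm is $\Omega(k)$. Hence a uniform point on the sphere $|H|=cR$ has expected operator norm $O(cR)$.

Run Brownian motion from $0$ until it hits this sphere. For small $c$, Doob's inequality shows that it reaches the boundary of $\mathcal B$ first with probability at most $1/10$. Stop at the earlier of the two times. The expected stopping time is at most $c^2R^2/N$, and the expected final value of $p$ is at most $2/5$. Dynkin's formula now gives $\frac23-\frac25\le\frac{c^2R^2}{2N}\sup_{\mathcal B}|\nabla^2p|$. ∎

## 3 Testing zero mutual information

This section is organized as follows.

- Section 3.1 proves the lower bound in Theorem 1.2, as a warmup.
- Section 3.2 proves Theorem 1.1.
- Section 3.3 gives an LOCC test for one block of $\Delta$. This already yields the upper bound in Theorem 1.3.
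- Section 3.4 combines block tests to prove the upper bound in Theorem 1.2.

Both lower bounds here build on an observation of Tsang [Tsa11]: local measurements are poor at detecting the coherence of a rare excitation shared between two locations.

### 3.1 Two states that are hard to distinguish by LOCC

*Proof of the lower bound in Theorem 1.2.* Put $r=d-1$ and $\delta=2\epsilon$, and write $\mathbb C^d=\mathbb C|0\rangle\oplus\mathbb C^r$. For a Haar-random unit vector $u\in\mathbb C^r$, let $z=\sqrt{1-\delta}\,|0\rangle+\sqrt\delta\,u$. Define $\rho=\mathbb E[zz^\dagger\otimes zz^\dagger]$. Both marginals equal $(1-\delta)|0\rangle\langle0|+\delta I_r/r$.

The state $\rho$ has no weight on the antisymmetric subspace, whereas $\sigma$ has weight at least $\delta(1-\delta)$ there. By data processing, $I(A:B)_\rho\ge\delta(1-\delta)\ge\epsilon$.

Let $|\Phi\rangle$ be the maximally entangled vector in $\mathbb C^r\otimes\mathbb C^r$. Let $\Pi_1$ project onto the states in which exactly one party holds $|0\rangle$, and let $\Pi_2$ project onto the orthogonal complement of $|\Phi\rangle$ in $\mathbb C^r\otimes\mathbb C^r$. Haar integration gives
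$$\rho^\Gamma=|\chi\rangle\langle\chi|+\frac{\delta(1-\delta)}r\Pi_1+\frac{\delta^2}{r(r+1)}\Pi_2,\qquad|\chi\rangle=(1-\delta)|00\rangle+\frac{\delta}{\sqrt r}|\Phi\rangle .$$
Both $\rho^\Gamma$ and $\sigma^\Gamma=\sigma$ commute with $\Pi_1$ and $\Pi_2$. Adding the fidelities of the three blocks,
$$\mathrm F(\rho^\Gamma,\sigma)\ge(1-\delta)^2+2\delta(1-\delta)+\frac{\delta^2(r^2-1)}{\sqrt{r^3(r+1)}}\ge1-\frac{\delta^2}r .$$
The partial transpose of a separable test is again a test. If the original distinguishes $\rho^{\otimes n}$ from $\sigma^{\otimes n}$, then its partial transpose distinguishes $(\rho^\Gamma)^{\otimes n}$ from $\sigma^{\otimes n}$. Since fidelity is multiplicative, this forces $n=\Omega(r/\delta^2)$. ∎

### 3.2 Product measurements

*Proof of the lower bound in Theorem 1.1.* Put $r=\lfloor d/2\rfloor$ and $k=r^2$, and give each party the space $\mathbb C^2\otimes\mathbb C^r$. Let $\omega=\mathrm{diag}(1-\delta,\delta)$ with $\delta\le1/2$. For a Hermitian $k\times k$ matrix $H$ with $\|H\|\le1/2$, define
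$$\rho_H=\frac1k\Big(\omega\otimes\omega\otimes I+\delta(1-\delta)\big(|01\rangle\langle10|+|10\rangle\langle01|\big)\otimes H\Big).$$
Then $\rho_H\ge\rho_0/2$, and the product of the marginals of $\rho_H$ is $\rho_0$. Moreover,
$$I(A:B)_{\rho_H}=\frac{\delta(1-\delta)}k\sum_\pm\operatorname{tr}[(I\pm H)\ln(I\pm H)]\ge\frac\delta2|H|^2 .$$
Take $\delta=8\epsilon/c^2$. The acceptance probability $p(H)$ of a correct tester then satisfies the hypotheses of Lemma 2.5, with $R=1/2$ and $N=k^2$.

Consider the POVM applied to one copy, refined to rank-one product elements. Its partial transpose is a POVM $\{ww^\dagger\}$. Write $w=\sum_{a,b\in\{0,1\}}|ab\rangle\otimes w_{ab}$. Outcome $w$ has probability at least $(1-\delta)^2|w_{00}|^2/(2k)$. The derivative of this probability in direction $K$ is
$$\frac{2\delta(1-\delta)}k\operatorname{Re}\langle w_{00}|K^\Gamma|w_{11}\rangle .$$
So the Fisher information matrix $\mathcal I$ of the outcome satisfies
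$$\langle K,\mathcal IK\rangle\le\frac{8\delta^2}k\sum_w|K^\Gamma w_{11}|^2=8\delta^2|K|^2,\qquad\operatorname{tr}\mathcal I\le8\delta^2\sum_w|w_{11}|^2=8\delta^2k .$$
The trace bound uses $\sum_K|\langle v|K^\Gamma|v'\rangle|^2=k|v|^2|v'|^2$, where $K$ runs over an orthonormal basis.

The likelihood of a transcript is a product of $n$ affine functions of $H$. Let $f_s$ be the logarithmic gradient of the $s$th factor. The Laplacian of the likelihood, divided by the likelihood, equals $2\sum_{s<s'}\langle f_s,f_{s'}\rangle$. The $f_s$ are martingale differences, so
$$\mathbb E\Big(\sum_{s<s'}\langle f_s,f_{s'}\rangle\Big)^2\le8\delta^2\sum_{s'}\mathbb E\Big|\sum_{s<s'}f_s\Big|^2\le32n^2\delta^4k .$$
Thus $|\nabla^2p|=O(n\delta^2\sqrt k)$. Lemma 2.5 gives $n=\Omega(k^{3/2}/\delta^2)=\Omega(d^3/\epsilon^2)$. ∎

*Proof of the upper bound in Theorem 1.1.* Each party chooses one Haar-random basis and measures all copies of $\rho$ and $\sigma$ in it. Apply Lemma 2.4 to the classical outcomes, with $h$ the indicator of a collision.

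Let $z$ be the mean of $U$ given the bases, and let $\beta^2$ be the sum of the two collision probabilities. The conditional variance of $U$ is $O(\beta^2/n^2+\beta z/n)$. Both partial traces of $\Delta$ vanish, so Haar integration gives
$$\mathbb Ez=\|\Delta\|_F^2/(d+1)^2,\qquad\mathbb E\beta^2\le8/d^2 .$$
The proof of Lemma 2.3, now in degree 4, shows that $z\ge\frac12\mathbb Ez$ with constant probability.

Reject if $U$ exceeds a large multiple of $1/(dn)$. By Markov's and Chebyshev's inequalities, the rejection probability is an arbitrarily small constant when $\Delta=0$. It is at least a fixed constant when $n\|\Delta\|_F^2/d$ is large enough. Constantly many repetitions separate the two cases. Finally, $I(A:B)_\rho\ge\epsilon$ implies $\|\Delta\|_F\ge\|\Delta\|_1/d\ge\epsilon'/d$, so $O(d^3/\epsilon'^2)$ copies suffice. ∎

### 3.3 Testing one block

Fix a rank-$k$ projector $\Pi$ for Alice and projectors $R_1\le R_2$ for Bob. For a unit vector $u$ in the range of $\Pi$, let $\Delta_u=\langle u|\Delta|u\rangle$, which is an operator on $B$. With $u$ Haar-random, define for $i\in\{1,2\}$
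$$s_i=k^2\,\mathbb E\|R_i\Delta_uR_2\|_F^2\ \ge\ \tfrac12\|(\Pi\otimes R_i)\Delta(\Pi\otimes R_2)\|_F^2. \tag{1}$$
The inequality follows from $\mathbb E(uu^\dagger)^{\otimes2}=\Pi^{\otimes 2}(I+\mathsf S)/(k(k+1))$.

Once Alice has measured, Bob holds a labeled collection of states, as in [FSG23]. What we need from the next lemma is that the noise level $\theta$ involves only the *smaller* projector $R_1$.

**Lemma 3.1.** *Suppose the parties know a number $\theta\ge\sqrt{k\operatorname{tr}(\Pi\rho_A)\operatorname{tr}(R_1\rho_B)}$. There is a one-way LOCC test on $O(n)$ copies that accepts with probability $.99$ if $\Delta=0$, and rejects with probability $.99$ if*
$$n s_1\ge C_0\big(\theta+\|R_2\rho_BR_2\|+\sqrt{s_2}\big),$$
*where $C_0$ is a universal constant.*

*Proof.* Alice chooses a Haar-random basis $(u_x)$ of the range of $\Pi$. She measures every copy of $\rho$ and $\sigma$ in this basis, with one extra outcome for $I-\Pi$, and sends the outcomes. Bob applies Lemma 2.4 to the resulting classical–quantum states, with
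$$h=\sum_{x=1}^k|xx\rangle\langle xx|\otimes\tfrac12(R_1\otimes R_2+R_2\otimes R_1)\mathsf S .$$
Given the basis, $U$ has mean $\sum_x\|R_1\Delta_{u_x}R_2\|_F^2$. By Lemma 2.3, this is at least $s_1/(2k)$ with probability at least $1/324$.

We bound the conditional variance on average over the basis. Let $p_u=\langle u|\rho_A|u\rangle$, and let $\omega_u$ denote either $\langle u|\rho|u\rangle$ or $\langle u|\sigma|u\rangle$. The $h^2$ term in Lemma 2.4 is controlled by
$$k\,\mathbb E[p_u\operatorname{tr}(R_1\omega_u)]\le2\theta^2/k^2 .$$
The operator $Y$ has blocks $Y_u=\frac12(R_1\Delta_uR_2+R_2\Delta_uR_1)$, and
$$\operatorname{tr}(\omega_uY_u^2)\le\big(p_u\|R_2\rho_BR_2\|+\|R_2\Delta_uR_2\|_F\big)\,\|R_1\Delta_uR_2\|_F^2 .$$
Use Cauchy–Schwarz, the bound $\mathbb Ep_u^2\le2/k^2$, and Lemma 2.3. The average conditional variance of $kU$ is then
$$O\Big(\frac{\theta^2}{n^2}+\frac{(\|R_2\rho_BR_2\|+\sqrt{s_2})\,s_1}n\Big).$$

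Reject if $kU$ exceeds a large multiple of $\theta/n$. By Chebyshev's inequality, this happens with probability at most $1/800$ when $\Delta=0$. For large $C_0$, it happens with probability at least $1/400$ under the stated condition. Repeat a constant number of times. ∎

*Proof of the upper bound in Theorem 1.3.* Take all three projectors to be the identity and $\theta=\sqrt{d_A}$. If $\frac12\|\Delta\|_1\ge\epsilon$, then $s_1=s_2\ge2\epsilon^2/(d_Ad_B)$ by (1). So $n=O(d_A^{3/2}d_B/\epsilon^2)$ suffices. ∎

### 3.4 The LOCC tester

As in [SST26, Sve26], we use rough estimates of the marginals only to choose the test statistics.

*Proof of the upper bound in Theorem 1.2.* Let $\gamma$ be a small constant multiple of the number $\epsilon'$ from Fact 2.1. Each party first depolarizes each of its systems with probability $\gamma$. This preserves independence, and it moves $\rho$ and $\sigma$ by $O(\sqrt\gamma)$ in Bures distance. We may therefore assume that $\rho_A,\rho_B\ge(\gamma/d)I$, and that $\mathrm D^2_{\rm B}(\rho,\sigma)\ge\epsilon'/2$ in the correlated case.

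Using Fact 2.2 and $O(d^2/\gamma)$ copies, the parties learn matrices $\tau_A,\tau_B$ within a factor $2$ of their marginals. The eigenvalues $(\alpha_i)$ of $\tau_A$ and $(\beta_j)$ of $\tau_B$ lie in $[\gamma/(2d),2]$.

Consider each triple $(a,b_1,b_2)$ of powers of two in this interval with $b_1\le b_2$. Let $\Pi$ be the spectral projector of $\tau_A$ for eigenvalues at most $a$, and let $R_i$ be that of $\tau_B$ for eigenvalues at most $b_i$. If these projectors are nonzero, run Lemma 3.1 with
$$\theta=2\sqrt{k\operatorname{tr}(\Pi\tau_A)\operatorname{tr}(R_1\tau_B)}=O\Big(\min\big\{d^{3/2}\sqrt{ab_1},\ d\sqrt{b_1}\big\}\Big).$$
There are $O(\log^3(d/\epsilon))$ triples. Amplify each test by majority vote, and reject if any of them rejects. Product states are accepted with high probability.

Now suppose that $\rho$ is correlated. Mix both $\rho$ and $\sigma$ with weight $\gamma$ of the maximally mixed state, and apply Fact 2.1 and the monotonicity of $\chi^2_\xi$. In the eigenbases of $\tau_A$ and $\tau_B$, this gives
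$$\sum_{i,j,i',j'}\frac{|\Delta_{ij,i'j'}|^2}{\alpha_i\beta_j+\alpha_{i'}\beta_{j'}+\gamma/d^2}=\Omega(\epsilon').$$
Assign each term to a triple by rounding $\max(\alpha_i,\alpha_{i'})$, $\min(\beta_j,\beta_{j'})$ and $\max(\beta_j,\beta_{j'})$ up to powers of two. Its denominator is then $\Omega(ab_1+\gamma b_2/d+\gamma/d^2)$. By (1) and the AM–GM inequality, some triple has
$$s_1\ge\Omega\Big(\frac{\epsilon'}{\log^3(d/\epsilon)}\Big)\cdot\frac{\sqrt{\gamma ab_1}+\gamma b_2}d .$$
Note also that $\|R_2\rho_BR_2\|\le2b_2$. There are two cases.

If $\sqrt{s_2}\le b_2$, the test for this triple rejects once $n$ is a large multiple of
$$\frac{d^{3/2}\sqrt{ab_1}+b_2}{s_1}=\widetilde O\big(d^{5/2}/\epsilon^{3/2}+d/\epsilon^2\big).$$

If $\sqrt{s_2}>b_2$, the test for the triple $(a,b_2,b_2)$ rejects once $n$ is a large multiple of
$$\frac{d\sqrt{b_2}+\sqrt{s_2}}{s_2}\le d\,b_2^{-3/2}+b_2^{-1}=O(d^{5/2}/\gamma^{3/2}).\qquad∎$$

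## 4 The lower bound in trace distance

Section 4.1 reduces Theorem 1.3 to a bound on one observable. Sections 4.2 and 4.3 establish two properties of an arbitrary state held by one party. Section 4.4 combines them.

Put $D=d_Ad_B$. In this section, $O^*(\cdot)$ hides a factor bounded by a fixed universal power of $D$, while $O(\cdot)$ hides only universal constants.

### 4.1 The plan: bounding a single observable

For a party of dimension $d$, put $q=d^2-1$. Fix traceless Hermitian matrices $P_1,\dots,P_q$ with $\operatorname{tr}(P_aP_b)=d\,\delta_{ab}$. They satisfy
$$\sum_aP_a\otimes P_a=d\mathsf S-I,\qquad\sum_aP_a^2=qI,\qquad\sum_a\operatorname{tr}(\xi P_a)^2\le d-1\ \text{ for every state }\xi. \tag{2}$$

A *site* is one party's share of one copy. For $\alpha=(i,a)$, let $P_\alpha$ denote $P_a$ acting on site $i$. We write $\alpha\in i$ to say that $\alpha$ belongs to site $i$.

For Alice, let $X_{ij}=q_A^{-1/2}\sum_aP_{ia}P_{ja}$, and define $Y_{ij}$ in the same way for Bob. For a set $V$ of copies, let
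$$T_V=\sum_{\{i,j\}\subseteq V}X_{ij}\otimes Y_{ij}.$$
The summands are orthonormal in the maximally mixed state, so $T_V^2$ has expectation $\binom{|V|}2$ there. An unrestricted test can thus correlate with $T_{[n]}$ at scale at most $n$. We show that separable tests lose a further factor of $\sqrt{d_A}$.

**Proposition 4.1.** *Every separable test $\{M,I-M\}$ on $n$ copies satisfies*
$$D^{-n}|\operatorname{tr}(MT_{[n]})|\le O(n/\sqrt{d_A})+O^*(n^{1-1/512}).$$

*Proof of the lower bound in Theorem 1.3, given Proposition 4.1.* Let $\mathcal V$ be the space of Hermitian operators on $AB$ whose two partial traces vanish. Its dimension is $N=q_Aq_B\ge D^2/2$, and the products $P_a\otimes P_b$ form an orthonormal basis. The states $\rho_H=(I+H)/D$ with $H\in\mathcal V$ have maximally mixed marginals.

Put $R=2\epsilon/c^2$. If $\|H\|\le R$ and $|H|=cR$, then
$$\tfrac12\|\rho_H-\rho_0\|_1\ge\frac{|H|^2}{2\|H\|}\ge\epsilon .$$
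So Lemma 2.5 applies to $p(H)=\operatorname{tr}(M\rho_H^{\otimes n})$.

The Laplacian of $\rho_H^{\otimes n}$ is a sum over pairs $\{i,j\}$, in which those two copies are replaced by $2\sqrt N\,X_{ij}\otimes Y_{ij}/D^2$. Expand every other copy as $\rho_H=\frac12\rho_0+\frac12\rho_{2H}$. For a uniformly random $V\subseteq[n]$, this gives
$$\nabla^2p(H)=8\sqrt N\;\mathbb E_V\operatorname{tr}\Big[M\big(D^{-|V|}T_V\otimes\rho_{2H}^{\otimes([n]\setminus V)}\big)\Big].$$

Gurvits and Barnum [GB02] showed that $I+K$ is separable whenever $K$ is Hermitian and $\|K\|_F\le1$. For our range of $\epsilon$, it follows that $\rho_{2H}$ is separable whenever $\|H\|\le R$. Feeding separable states into some inputs of a separable test leaves a separable test on the other inputs. Hence Proposition 4.1 applies for each $V$, and Lemma 2.5 yields
$$\Omega(D/\epsilon^2)\le O(n/\sqrt{d_A})+O^*(n^{1-1/512}).$$
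Suppose $n$ is at most a small multiple of $D\sqrt{d_A}/\epsilon^2$, and $\epsilon\le D^{-C}$ for large $C$. Then each term on the right is less than half of the left side, a contradiction. ∎

To prove Proposition 4.1, we view a separable test as a decomposition of the maximally mixed state into product states. The average of $\langle T^2\rangle$ over the decomposition is fixed. So it is enough to show that the *variance* of $T$ within the product states accounts for all but an $O(1/d_A)$ fraction of this average. That variance depends on four-point correlations, which we reduce to two-point correlations.

### 4.2 Two-point correlations

Fix any state of one party on $m$ sites. Write $\langle O\rangle$ for expectations in this state, and put $\langle O,O'\rangle=\langle O^\dagger O'\rangle$ and $\|O\|_2^2=\langle O,O\rangle$. Note that $\|HO\|_2\le\|H\|\,\|O\|_2$. Define
$$x_\alpha=P_\alpha-\langle P_\alpha\rangle,\qquad\Sigma_{\alpha\beta}=\langle x_\alpha x_\beta\rangle,\qquad K_{ik}=\tfrac1q\operatorname{tr}\Sigma_{ik},$$
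where $\Sigma_{ik}$ is the $q\times q$ block for sites $i,k$. Both $\Sigma$ and $K$ are PSD. The off-diagonal blocks of $\Sigma$ are real, and so is $K$. By (2),
$$1-\tfrac1{d+1}\le K_{ii}\le1. \tag{3}$$

Inequality (3) is the fact behind the Gill–Massar bound [GM00]. The next lemma extends it to correlations between sites.

**Lemma 4.2.** $\|\sqrt K-I\|_F^2\le6m/d$.

*Proof.* Fix a site $i$ and a real vector $v$ with $v_i=0$. Put $y_a=\sum_kv_kx_{ka}$ and $H=\sum_aP_{ia}y_a$, so that $\langle H\rangle=q(Kv)_i$.

Let $\top$ denote transposition of site $i$, and put $Z=(H^\top)^2\ge0$. We have $Z^\top\le I\otimes\operatorname{tr}_iZ$, because the Werner–Holevo map [WH02] has Choi matrix $I-\mathsf S\ge0$. Here $\operatorname{tr}_iZ=d\sum_ay_a^2$. Moreover, (2) gives
$$H^2-Z^\top=\sum_{a,b}P_{ia}P_{ib}[y_a,y_b]=\sum_kv_k^2(d^2I-d^3\mathsf S_{ik})\le d^2(d+1)|v|^2I .$$
Since $\langle H\rangle^2\le\langle H^2\rangle$, we obtain $(Kv)_i^2\le(d/q)\,v^{T}(K+2I)v$.

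The Schur complement formula and (3) now give
$$\frac1{((K+2I)^{-1})_{ii}}\ge3-\frac1{d+1}-\frac dq\ge3-\frac2d .$$
Therefore
$$\operatorname{tr}\big[(K-I)^2(K+2I)^{-1}\big]=\operatorname{tr}\big[K-4I+9(K+2I)^{-1}\big]\le3m/d .$$
To finish, use $(\sqrt x-1)^2\le2(x-1)^2/(x+2)$ for $x\ge0$. ∎

### 4.3 The central lemma: a Wick formula after pinning

To *pin* a site, measure it with the uniform POVM $\{d\,uu^\dagger\,du\}$, discard it, and condition the remaining sites on the outcome. The statistic $\xi_a(u)=(d+1)\langle u|P_a|u\rangle$ has size $O^*(1)$ and satisfies $\int\xi_a(u)\,d\,uu^\dagger\,du=P_a$.

*Random pinning* of a state on $n\ge4$ sites chooses $s$ uniformly from $\{0,\dots,\lfloor n/2\rfloor-1\}$ and pins $s$ uniformly random sites. All notation below refers to the resulting state on $m=n-s$ sites. We fix the parameters
$$t=n^{1/256},\qquad\mu=t^5,\qquad\ell=t^{12},\qquad L=t^{33},\qquad\lambda=t^{192}.$$

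For $\nu>0$ and PSD $X$, let $\varphi_\nu(X)=\nu X(X+\nu)^{-1}$. This truncation is operator monotone, and it is bounded above by both $X$ and $\nu I$. It also satisfies
$$\varphi_\nu(X)-\varphi_\nu(X')=\nu^2(X'+\nu)^{-1}(X-X')(X+\nu)^{-1}. \tag{4}$$

We compare two PSD matrices indexed by unordered pairs of sites. Project each $X_{ij}$ orthogonally to the span of $I$ and the $x_\alpha$, using $\langle\cdot,\cdot\rangle$. Let $\mathcal C$ be the Gram matrix of these projections. The *Wick matrix* is
$$\mathcal W(\Sigma)_{ij,kl}=\frac1q\sum_{a,b}\big(\Sigma_{ia,kb}\Sigma_{ja,lb}+\Sigma_{ia,lb}\Sigma_{ja,kb}\big).$$
It is the compression of $\Sigma\otimes\Sigma$ to the orthonormal vectors $(2q)^{-1/2}\sum_a(e_{ia}\otimes e_{ja}+e_{ja}\otimes e_{ia})$. In particular, it is monotone in $\Sigma$ and has norm at most $\|\Sigma\|^2$.

**Lemma 4.3.** *For any initial state, with probability $1-O(1/t)$ over the random pinning,*
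$$\|\Sigma\|_F^2=O^*(tn)\qquad\text{and}\qquad\|\varphi_\mu(\mathcal C)-\varphi_\mu(\mathcal W(\Sigma))\|_F=O^*(nt^{-6}).$$

The proof uses a regression problem as a potential function. For $k\in\{0,1,2\}$, let $\mathcal P_k$ be the complex polynomials of degree at most $k$ in the $P_\alpha$ in which no monomial uses a site twice. Using formal derivatives, define the tuple of operators
$$Jf=\big(f,\ (\sqrt L\,\partial_\gamma f)_\gamma,\ (\sqrt\lambda\,\partial_\gamma\partial_\delta f)_{\gamma,\delta}\big).$$
Inner products of tuples are summed over components.

Given $\alpha$, let $u_k$ be the residual $(P_\alpha,0,0)-Jp$ of least norm, over $p\in\mathcal P_k$. Then $\|u_k\|_2^2\le\|P_\alpha\|^2\le d$. For $\beta\in j$, define
$$e_k(\alpha,\beta)=\sup\Big\{\frac{|\langle u_k,x_\beta Jf\rangle|}{\|Jf\|_2}:\ 0\ne f\in\mathcal P_k\text{ does not involve site }j\Big\}.$$
We always have $e_k=O^*(1)$.

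**Lemma 4.4.** *Fix $k,a,b$. After random pinning, choose distinct surviving sites $i,j$ uniformly. Then $\mathbb E\,e_k(ia,jb)^2=O^*(1/n)$.*

*Proof.* Put $\alpha=(i,a)$ and $\beta=(j,b)$. Let $r=\|u_k\|_2^2$, attained at $p$, and let $r'$ be the optimum after site $j$ is also pinned. We show that a large value of $e_k$ forces a large expected decrease.

Write $p=p^\circ+\sum_cP_{jc}\,\partial_{jc}p$, where $p^\circ$ does not involve $j$. Put
$$u^\circ=(P_\alpha,0,0)-Jp^\circ,\qquad w_c=J\partial_{jc}p,\qquad W_j=\sum_c\|w_c\|_2^2 .$$
The tuple $u=u^\circ-\sum_cP_{jc}w_c$ is $u_k$ with the components that differentiate at $j$ set to zero. Hence $\|u\|_2^2\le r$. Also $\sum_jW_j\le r\le d$, because $1\le L\le\lambda$.

Let $f\in\mathcal P_k$ not involve $j$. After pinning $j$, use the candidate polynomial
$$p^\circ+\sum_c\xi_c\,\partial_{jc}p+(\xi_b-\langle P_\beta\rangle)f .$$
Expand its squared residual and average over the outcome. The terms linear in $\xi$ reproduce the corresponding operators on site $j$ exactly. The quadratic terms are $O^*(W_j+\|Jf\|_2^2)$. So for some $\kappa=O^*(1)$,
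$$\mathbb Er'\le r-2\operatorname{Re}\langle u,x_\beta Jf\rangle+\kappa\big(W_j+\|Jf\|_2^2\big).$$
Here $\langle u,x_\beta Jf\rangle=\langle u_k,x_\beta Jf\rangle$. Optimizing over $f$ gives
$$e_k(\alpha,\beta)^2\le\kappa\,(r-\mathbb Er'+\kappa W_j).$$

Now pin the sites in a uniformly random order, taking $i$ to be the last site and $j$ the $(s+1)$st. The expected decreases telescope to at most $d$, and $\mathbb EW_j=O(d/n)$. Averaging over $s$ proves the lemma. ∎

*Proof of Lemma 4.3.* Apply Lemma 4.4 and Markov's inequality. With probability $1-O(1/t)$,
$$\sum_{\alpha,\beta}e_k(\alpha,\beta)^2=O^*(tn)\qquad\text{for }k=0,1,2. \tag{5}$$
We assume this from now on. Since $e_0(\alpha,\beta)=|\Sigma_{\alpha\beta}|$, the first claim follows. In particular $\|\Sigma\|=O^*(\sqrt{tn})$. Let $s_\alpha$ be the Euclidean norm of row $\alpha$ of $\Sigma$.

**Step 1: the linear and quadratic residuals are close.** Put $\widetilde\Sigma=\varphi_L(\Sigma)$. The optimal polynomial of degree 1 is $\langle P_\alpha\rangle+y$, where $y=L^{-1}\sum_\gamma\widetilde\Sigma_{\gamma\alpha}x_\gamma$. Thus
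$$\|y\|_2^2\le s_\alpha^2/L,\qquad\langle u_1,x_\beta Jf\rangle=\langle x_\alpha-y,x_\beta f\rangle-\sum_\gamma\widetilde\Sigma_{\alpha\gamma}\langle x_\beta\,\partial_\gamma f\rangle. \tag{6}$$

Any $f\in\mathcal P_2$ is an affine function plus $\frac12\sum_\beta x_\beta h_\beta$. Here $h_\beta=\sum_\gamma A_{\gamma\beta}x_\gamma$, and $A$ is the Hessian of $f$, which is symmetric with zero diagonal blocks. The residual $u_1$ is orthogonal to $J\mathcal P_1$, and the $x_\gamma$ are centered. Therefore
$$|\langle u_1,Jf\rangle|=\tfrac12\Big|\sum_\beta\langle u_1,x_\beta Jh_\beta\rangle\Big|\le\sqrt{\|\Sigma\|+L}\;\|A\|_F\Big(\sum_\beta e_1(\alpha,\beta)^2\Big)^{1/2}.$$
On the other hand, $\|Jf\|_2\ge\sqrt\lambda\,\|A\|_F$. Since $u_1-u_2$ is the projection of $u_1$ onto $J\mathcal P_2$, the number $g_\alpha=\|u_1-u_2\|_2$ satisfies
$$\operatorname{avg}_\alpha g_\alpha^2=O^*\big(t\sqrt{tn}/\lambda\big). \tag{7}$$

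**Step 2: the Wick formula, one row at a time.** Let $G$ be the Gram matrix of the operators $Z_{ij}=q^{-1/2}\sum_ax_{ia}x_{ja}$. For a vector $v$ indexed by pairs, put $Z_v=\sum v_{ij}Z_{ij}$. Its Hessian has entries $A_{ia,jb}=q^{-1/2}v_{ij}\delta_{ab}$, so $\|A\|_F^2=2|v|^2$. Writing $\mathcal W=\mathcal W(\Sigma)$, we have
$$((G-\mathcal W)v)_{ij}=q^{-1/2}\sum_a\Big(\langle x_{ia},x_{ja}Z_v\rangle-(\Sigma A\Sigma^{T})_{ia,ja}\Big). \tag{8}$$

Let $\mathcal G$ be the subspace of those $v$ for which every column of $A$ is orthogonal to the eigenvectors of $\Sigma$ with eigenvalue above $\ell$. There are $O^*(tn/\ell^2)$ such eigenvectors, so $\mathcal G$ has codimension $O^*(n^2t^{-23})$.

Fix $v\in\mathcal G$ with $v^\dagger(G+I)v\le1$, and fix $\alpha\in i$ and $\beta\in j\ne i$. The derivatives $h_\delta=\partial_\delta Z_v$ satisfy $\sum_\delta\|h_\delta\|_2^2\le2\ell$. Write
$$Z_v=f+\sum_{\delta\in j}x_\delta h_\delta ,$$
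where $f$ does not involve site $j$. Then $\|f\|_2^2+\sum_\gamma\|\partial_\gamma f\|_2^2=O^*(\ell)$, and $\|Jf\|_2^2=O^*(\lambda)$.

We first treat $f$. In $\langle u_1-u_2,x_\beta Jf\rangle$, the second-derivative components contribute nothing, since they are scalars and $\langle x_\beta\rangle=0$. So (6) gives
$$\Big|\langle x_\alpha,x_\beta f\rangle-\sum_{\gamma,\delta\notin j}\widetilde\Sigma_{\alpha\gamma}A_{\gamma\delta}\Sigma_{\beta\delta}\Big|=O^*\Big(e_2(\alpha,\beta)\sqrt\lambda+g_\alpha\sqrt{L\ell}+s_\alpha\sqrt{\ell/L}\Big). \tag{9}$$

Next, for $\delta\in j$, the operator $x_\beta x_\delta$ equals $\Sigma_{\beta\delta}I$ plus a combination of the $x_{\beta'}$ with $\beta'\in j$ and coefficients $O^*(1)$. Applying (6) to $h_\delta$ gives
$$\Big|\sum_{\delta\in j}\langle x_\alpha,x_\beta x_\delta h_\delta\rangle-\sum_{\delta\in j}(\Sigma A)_{\alpha\delta}\Sigma_{\beta\delta}\Big|=O^*\Big(\sqrt L\max_{\beta'\in j}e_1(\alpha,\beta')+s_\alpha\sqrt{\ell/L}\Big). \tag{10}$$

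The two approximations in (9) and (10) together differ from $(\Sigma A\Sigma^T)_{\alpha\beta}$ by
$$\sum_{\delta\notin j}((\Sigma-\widetilde\Sigma)A)_{\alpha\delta}\Sigma_{\beta\delta}+\sum_{\gamma\in j}\widetilde\Sigma_{\alpha\gamma}(\Sigma A)_{\beta\gamma}=O^*\Big(\frac{\ell^2}Ls_\beta+\ell\max_{\gamma\in j}|\widetilde\Sigma_{\alpha\gamma}|\Big), \tag{11}$$
where we used $v\in\mathcal G$.

The right sides of (9)–(11) do not depend on $v$. Together with (8), they give numbers $\eta_{ij}$ such that
$$|((G-\mathcal W)v)_{ij}|\le\eta_{ij}\sqrt{v^\dagger(G+I)v}\qquad\text{for all }v\in\mathcal G .$$
By (5) and (7),
$$\operatorname{avg}\eta_{ij}^2=O^*\Big(\frac{t\lambda}n+\frac{L\ell\,t\sqrt{tn}}\lambda+\frac{t\ell}L+\frac{tL}n+\frac{t\ell^4}{L^2}+\frac{t\ell^2}n\Big)=O^*(t^{-17}).$$

**Step 3: from rows to matrices.** Restrict $(G-\mathcal W)(G+\mu)^{-1}$ to the subspace $(G+\mu)\mathcal G$. There its row $ij$ has norm at most $\eta_{ij}/\sqrt\mu$. On the orthogonal complement we use only $\|\varphi_\mu(G)-\varphi_\mu(\mathcal W)\|\le\mu$. By (4),
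$$\|\varphi_\mu(G)-\varphi_\mu(\mathcal W)\|_F^2\le\mu\sum\eta_{ij}^2+\mu^2\operatorname{codim}\mathcal G=O^*(n^2t^{-12}).$$
Finally, $X_{ij}-Z_{ij}$ is affine, so $G-\mathcal C$ has rank $O^*(n)$. By (4) again, $\|\varphi_\mu(G)-\varphi_\mu(\mathcal C)\|_F^2=O^*(\mu^2n)$, which is smaller. ∎

### 4.4 Conclusions from the central lemma

*Proof of Proposition 4.1.* We may assume $n\ge4$. Decompose $M$ and $I-M$ into products of PSD operators, and normalize each term. This defines a random product state whose mean is maximally mixed, and
$$D^{-n}|\operatorname{tr}(MT_{[n]})|\le\mathbb E|\langle T_{[n]}\rangle| .$$

Apply random pinning to both parties, using the same set of copies. The result is a product state on a random set $V$ of $m$ copies. Conditioned on $V$, its mean is still maximally mixed. Every pair of copies survives with the same probability, which is at least $1/4$. By Jensen's inequality,
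$$\big(D^{-n}\operatorname{tr}(MT_{[n]})\big)^2\le16\,\mathbb E\langle T_V\rangle^2=16\,\mathbb E\Big[\tbinom m2-\operatorname{Var}T_V\Big], \tag{12}$$
where the variance is taken in the pinned product state. We will show that, with probability $1-O(1/t)$,
$$\operatorname{Var}T_V\ge m^2/2-O(n^2/d_A)-O^*(n^2/t). \tag{13}$$
Since the variance is always nonnegative, (12) and (13) prove the proposition.

**The good event.** Superscripts $A,B$ indicate the party, and $N=q_Aq_B$. Let $B_i=(\langle P_{ia}P_{ia'}\rangle)_{a,a'}$ be the uncentered second-moment matrix of site $i$. Define the $N\times N$ matrices
$$\Omega_0=\sum_i\Sigma^A_{ii}\otimes\Sigma^B_{ii},\qquad\Omega_1=\sum_iB^A_i\otimes B_i^B .$$
Each entry of $\Omega_1-mI$ is the expectation of a sum of $m$ traceless one-copy operators. Since the mean state is maximally mixed, $\mathbb E\|\Omega_1-mI\|_F^2=O^*(n)$. We work on the event that $\|\Omega_1-mI\|_F^2=O^*(tn)$ and that Lemma 4.3 holds for both parties.

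**Reduction to Wick matrices.** Write $X\bullet X'=\sum_{e,f}X_{ef}X'_{ef}$. On PSD matrices, this is nonnegative and monotone in each argument. Project $T_V-\langle T_V\rangle$ orthogonally to the affine operators on each side. Together with Lemma 4.3, this gives
$$\operatorname{Var}T_V\ge\mathcal C^A\bullet\mathcal C^B\ge\varphi_\mu(\mathcal W(\Sigma^A))\bullet\varphi_\mu(\mathcal W(\Sigma^B))-O^*(n^2/t).$$
For the error term, we used that each truncated matrix has Frobenius norm at most $\mu n$.

For each party, put $\widehat\Sigma=\varphi_{t^2}(\Sigma)$. Then
$$0\le\widehat\Sigma\le\Sigma,\qquad\|\widehat\Sigma\|\le t^2,\qquad\operatorname{tr}(\Sigma-\widehat\Sigma)\le\|\Sigma\|_F^2/t^2=O^*(n/t). \tag{14}$$
By operator monotonicity, $\varphi_\mu(\mathcal W(\Sigma))\ge\varphi_\mu(\mathcal W(\widehat\Sigma))\ge(1-1/t)\mathcal W(\widehat\Sigma)$. So it suffices to prove (13) with $\mathcal W(\widehat\Sigma^A)\bullet\mathcal W(\widehat\Sigma^B)$ on the left.

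Expand this quantity, and extend the sum to all quadruples of sites. The added terms, which have $i=j$ or $k=l$, contribute $O^*(nt^8)$. The terms in which the two parties use different pairings sum to $O^*(1)$ traces of products of four matrices of norm at most $t^2$. They also contribute $O^*(nt^8)$. The terms with equal pairings factor, and we obtain
$$\mathcal W(\widehat\Sigma^A)\bullet\mathcal W(\widehat\Sigma^B)=\frac{\|\operatorname{Re}\Omega\|_F^2-\|\operatorname{Im}\Omega\|_F^2}{2N}+O^*(nt^8),\qquad\Omega=\sum_{i,k}\widehat\Sigma^A_{ik}\otimes\widehat\Sigma^B_{ik}. \tag{15}$$
Here $\Omega$ is Hermitian, and real and imaginary parts are taken entrywise.

**The real part.** Form $\widehat K$ from $\widehat\Sigma$ as $K$ was formed from $\Sigma$. Put $F=(\widehat K^A)^{1/2}$ and $F'=((\widehat K^B)^T)^{1/2}$.

The Powers–Størmer inequality [PS70] gives $\|\sqrt K-\sqrt{\widehat K}\|_F^2\le\operatorname{tr}(K-\widehat K)=O^*(n/t)$. With Lemma 4.2, it follows that $\|F-F'\|_F^2\le O(n/d_A)+O^*(n/t)$. By (3) and (14), both $\operatorname{tr}F^2$ and $\operatorname{tr}F'^2$ are at least $m-n/d_A-O^*(n/t)$. Hence
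$$\frac{\operatorname{tr}\Omega}N=\|FF'\|_F^2\ge2\operatorname{tr}(FF')-m\ge m-O(n/d_A)-O^*(n/t).$$
Since $\|\operatorname{Re}\Omega-mI\|_F^2\ge0$, we conclude that
$$\|\operatorname{Re}\Omega\|_F^2/N\ge m^2-O(n^2/d_A)-O^*(n^2/t). \tag{16}$$

**The imaginary part.** The matrix $\operatorname{Im}\Sigma$ is block diagonal and has norm $O^*(1)$. Apply (4) to $\Sigma$ and its complex conjugate. This gives
$$\|\operatorname{Im}\widehat\Sigma-\operatorname{Im}\Sigma\|_F=O^*(\|\Sigma\|_F/t^2).$$
By Cauchy–Schwarz, replacing $\operatorname{Im}\widehat\Sigma$ by $\operatorname{Im}\Sigma$ changes $\operatorname{Im}\Omega$ by $O^*(n/t)$. Only diagonal blocks then remain, and (14) gives $\|\operatorname{Im}\Omega-\operatorname{Im}\Omega_0\|_F=O^*(n/t)$.

We have $0\le\Omega_0\le\Omega_1$, and (3) gives $\operatorname{tr}(\Omega_1-\Omega_0)\le2mN/d_A$. Therefore $\|\Omega_1-\Omega_0\|_F^2\le\|\Omega_1\|\cdot2mN/d_A$. On the good event, $\Omega_1$ is within $O^*(\sqrt{tn})$ of the real matrix $mI$. It follows that
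$$\|\operatorname{Im}\Omega\|_F^2/N\le O(n^2/d_A)+O^*(n^2/t). \tag{17}$$

Substituting (16) and (17) into (15) proves (13). ∎

## 5 Open Problems

The main question left open is whether the lower bound in Theorem 1.3 holds for constant $\epsilon$. Our proof needs small $\epsilon$ twice: the hard states must be separable, and $n$ must be large enough for the Wick formula to be accurate.

For mutual information, our LOCC bounds do not match when $\epsilon\gg d^{-3}$. Is the term $d^{5/2}/\epsilon^{3/2}$ necessary? If so, the problem has an intermediate regime with neither $1/\epsilon$ nor $1/\epsilon^2$ scaling.

Finally, Lemma 4.3 concerns a single party and makes no assumption about its state. It may therefore help with testing problems that involve three or more parties.

## References

[AB26] O. Akresh, J. Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217.

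[ALL22] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.

[BCL20] S. Bubeck, S. Chen, J. Li. Entanglement is necessary for optimal quantum property testing. FOCS 2020.

[BH13] F. Brandão, A. Harrow. Product-state approximations to quantum ground states. STOC 2013.

[BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.

[CHLL22] S. Chen, B. Huang, J. Li, A. Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS 2022.

[CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[CWY23] H.-C. Cheng, A. Winter, N. Yu. Discrimination of quantum states under locality constraints in the many-copy setting. Commun. Math. Phys., 2023.

[DLT02] D. DiVincenzo, D. Leung, B. Terhal. Quantum data hiding. IEEE Trans. Inf. Theory, 2002.

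[DSW26] M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.

[FO24] S. Flammia, R. O'Donnell. Quantum chi-squared tomography and mutual information testing. Quantum, 2024. arXiv:2305.18519.

[FSG23] M. Fanizza, R. Salvia, V. Giovannetti. Testing identity of collections of quantum states: sample complexity analysis. Quantum, 2023.

[GB02] L. Gurvits, H. Barnum. Largest separable balls around the maximally mixed bipartite quantum state. Phys. Rev. A, 2002.

[GB10] M. Guţă, C. Butucea. Quantum U-statistics. J. Math. Phys., 2010.

[GM00] R. Gill, S. Massar. State estimation for large ensembles. Phys. Rev. A, 2000.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[PS70] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Commun. Math. Phys., 1970.

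[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[Sch35] E. Schrödinger. Discussion of probability relations between separated systems. Proc. Cambridge Philos. Soc., 1935.

[SST26] J. Seyfried, S. Sen, M. Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.

[Sve26] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670.

[Tsa11] M. Tsang. Quantum nonlocality in weak-thermal-light interferometry. Phys. Rev. Lett., 2011.

[WH02] R. Werner, A. Holevo. Counterexample to an additivity conjecture for output purity of quantum channels. J. Math. Phys., 2002.

[Yu21] N. Yu. Sample efficient identity testing and independence testing of quantum states. ITCS 2021.
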